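\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal Block CUR: Tight Bounds on \\ the Number of Rows and Column Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Block CUR decomposition approximates a matrix from a few of its rows and a few predefined blocks of its columns. Oswal, Jain, Xu and Eriksson showed that a matrix of coherence $\mu$ can be approximated within a factor $1+\eps$ of its best rank-$k$ Frobenius error from $O(\mu k^2/\eps^2)$ uniformly sampled rows and $O(\mu^2k^4/(\alpha_R\eps^6))$ blocks, where $\alpha_R$ is the block stable rank of the sampled rows. We determine the sample complexity of this problem. If the matrix itself has block stable rank at least $\alpha$, then $O(\mu k(\ln 2k+1/\eps))$ uniformly sampled rows and $O(\frac{k}{\alpha}(\ln 2\alpha+1/\eps))$ blocks suffice, and no other entry has to be read. Both bounds are tight for all $1\le\alpha\le k/4$. Optimal CUR algorithms for individual columns give $O(k/\eps)$ blocks and read the whole matrix, so our block count is smaller by a factor of order at least $\alpha/\ln 2\alpha$, under weaker access. The algorithm finds the block sampling probabilities by solving a semidefinite program on the sampled rows.
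\end{abstract}

\section{Introduction}

Many data matrices are close to low rank but too expensive to collect or retrieve in full. A CUR decomposition approximates such a matrix $A\in\R^{m\times n}$ by a product $CUR$, where $C$ consists of columns of $A$ and $R$ consists of rows of $A$~\cite{dmm}. The goal is the relative-error guarantee
\begin{equation}\label{eq:goal}
\|A-CUR\|_F\le(1+\eps)\|A-A_k\|_F ,
\end{equation}
where $A_k$ is a best rank-$k$ approximation of $A$.

Oswal, Jain, Xu and Eriksson~\cite{ojxe} introduced the Block CUR problem, in which columns are available only in predefined blocks. Their algorithm samples $r$ rows uniformly and uses them to choose $g$ blocks. Each of their two applications places a demand on the algorithm.

\textbf{Only sampled entries are known.} In audience testing, a row is one viewer's biometric response to a film and a block is a scene. A few viewers watch the whole film, and the others watch selected scenes. Entries outside $R$ and $C$ are never measured, so they cannot be used to select the scenes or to compute $U$.

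\textbf{Cost is counted in blocks.} In distributed storage, a block is the set of columns held by one node, and latency depends on how many nodes are contacted. If every block carries about $\alpha$ of the $k$ leading directions, one hopes to contact about $\alpha$ times fewer nodes than a method for individual columns would.

\textbf{Main contributions.} We give an algorithm that meets both demands with the optimal number of samples. For a matrix of coherence $\mu$ and block stable rank at least $\alpha$, it achieves \eqref{eq:goal} with
\[
r=O\Big(\mu k\Big(\ln 2k+\frac1\eps\Big)\Big)\ \text{ rows}
\qquad\text{and}\qquad
g=O\Big(\frac k\alpha\Big(\ln 2\alpha+\frac1\eps\Big)\Big)\ \text{ blocks},
\]
reading only those rows and blocks (Theorem~\ref{thm:main}). Nothing is assumed about the residual $A-A_k$ or about gaps between singular values. We prove matching lower bounds, and the one on $g$ holds even if $A$ is fully known (Theorem~\ref{thm:lower}). If the SVD of $A$ is available, the same number of blocks and $O(k/\eps)$ rows suffice without incoherence (Corollary~\ref{cor:svd}). Table~\ref{tab:compare} compares these results with earlier ones.

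\section{Setup and background}

\subsection{Notation}

Fix $k\le\rank(A)$ and a truncated SVD $A_k=U_{A,k}\Sigma_{A,k}V_{A,k}^T$. We write
\[
P=V_{A,k}V_{A,k}^T,\qquad Q=I-P,\qquad A_\perp=A-A_k=AQ,\qquad T=\|A_\perp\|_F^2 .
\]
The pseudoinverse of $R$ is $R^\dagger$. The projector onto its row space is $P_R=R^\dagger R$, and $Q_R=I-P_R$. All projectors are orthogonal. We use $\preceq$ for the positive semidefinite order and $\ip{X}{Y}=\tr(X^TY)$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

The columns of $A$ are partitioned into $G$ blocks, not necessarily of equal size. For $i\in[G]=\{1,\dots,G\}$, the matrix $E_i$ consists of the columns of $I_n$ indexed by block $i$, so that this block of $A$ is $AE_i$. As in~\cite{ojxe}, the \emph{coherence} and the \emph{block stable rank} of $A$ are
\[
\mu=\frac mk\max_{j\in[m]}\|U_{A,k}^Te_j\|_2^2,
\qquad
\alpha_A=\min_{i:\ V_{A,k}^TE_i\ne0}\ \frac{\|V_{A,k}^TE_i\|_F^2}{\|V_{A,k}^TE_i\|_2^2}.
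\]
The quantity $\alpha_R$ is defined in the same way from an orthonormal basis of the row space of $R$.

\subsection{The Block CUR problem and other related work}

Drineas, Mahoney and Muthukrishnan~\cite{dmm} obtained \eqref{eq:goal} by sampling individual rows and columns according to leverage scores. The following extension to blocks is the theorem that we improve.

\begin{theorem}[Theorem 2 of~\cite{ojxe}]\label{thm:old}
Let $\mu\le\mu_0$ and $\eps,\delta\in(0,1)$. A randomized algorithm achieves \eqref{eq:goal} with probability at least $1-\delta$ using $r=O\big(\mu_0\frac{k^2}{\eps^2}\ln\frac1\delta\big)$ rows and $g=O\big(\frac{r^2}{\alpha_R\eps^2}\ln\frac1\delta\big)$ column blocks.
\end{theorem}

The algorithm behind Theorem~\ref{thm:old} regresses $A$ onto the row space of $R$, and sharper results on least squares reduce its cost. Standard bounds for uniform sampling (see~\cite{cp}) show that $r=O(\mu_0k(\ln 2k+1/\eps))$ rows span a good enough space. The active regression method of Chen and Price~\cite{cp} then needs $O(r/\eps)$ individual columns. Alternatively, one can sample blocks independently by their generalized Christoffel function, in the sense of Adcock, Cardenas and Dexter~\cite{acd}. The usual matrix Chernoff analysis then gives $O(\frac r{\alpha_R}(\ln r+1/\eps))$ blocks. Both routes pay for the dimension $r$ rather than $k$, so $g$ is quadratic in $1/\eps$. Moreover, most of the row space of $R$ comes from the arbitrary residual $A_\perp$, so a large $\alpha_A$ gives no control over $\alpha_R$.

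When all of $A$ can be read, Boutsidis and Woodruff~\cite{bw} achieve \eqref{eq:goal} with $O(k/\eps)$ rows and columns and $\rank(U)=k$. This order is optimal for individual columns~\cite{dv,bdm,bw}. Taking the blocks that contain the chosen columns gives $g=O(k/\eps)$, with no gain from the block structure. Recently, Haddock, Murray and Scott~\cite{hms} studied the selection of whole blocks from a fully known matrix. Their guarantees concern volumes and singular values rather than \eqref{eq:goal}.

\section{The optimal Block CUR algorithm}

We replace the projector onto the row space of $R$ by a \emph{filter}, meaning a symmetric matrix $F$ with $0\preceq F\preceq I$. We want $AF$ to be close to $A$, and we want to estimate $AF$ from few blocks. The number of blocks is governed by the following quantity.

\begin{definition}
The \textbf{block cost} of a positive semidefinite $F\in\R^{n\times n}$ is
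\[
\tau(F)=\sum_{i\in[G]}\|E_i^TFE_i\|_2 .
\]
For $F\neq0$, an \textbf{$F$-sample of size $g$} is the matrix $S=\big[E_{i_1}/\sqrt{gp_{i_1}},\dots,E_{i_g}/\sqrt{gp_{i_g}}\big]$, where $i_1,\dots,i_g$ are drawn independently with probabilities $p_i=\|E_i^TFE_i\|_2/\tau(F)$.
\end{definition}

When $F$ is a projector, these are the Christoffel probabilities of~\cite{acd}. The function $\tau$ is convex and monotone, and $\tau(F)\le\tr F$. The block cost of $A$ is $\tau_A=\tau(P)=\sum_i\|V_{A,k}^TE_i\|_2^2$. Since $\sum_iV_{A,k}^TE_iE_i^TV_{A,k}=I_k$, we have
\[
1\le\tau_A\le k/\alpha_A\le k .
\]

\subsection{Algorithm details}

Algorithm~\ref{alg:main} takes upper bounds $\mu_0\ge\mu$ and $\tau_0\in[\tau_A,k]$. The choice $\tau_0=k$ is always valid. Put $\gamma=2^{-11}$ and $\kappa=2\mu_0k/r$. The filter is obtained from the following program over symmetric $F\in\R^{n\times n}$ and $H\in\R^{r\times r}$:
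\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{minimize}\quad&\mathcal J(F,H)=(1-\gamma)\tr\big(R(I-F)R^T\big)+\gamma\|R(I-F)\|_F^2+\psi(F,H)\\
\text{subject to}\quad&0\preceq F\preceq I,\quad \tr F\le k,\quad \tau(F)\le\tau_0,\qquad H\succeq0,\quad \max_jH_{jj}\le\kappa .
\end{aligned}
\end{equation}
Here
\[
\psi(F,H)=\min\big\{\|Z\|_F^2:\ RF-HR=H^{1/2}Z\big\},
\]
with $\psi=\infty$ if there is no such $Z$. By the Schur complement criterion, $\psi(F,H)$ is the least value of $\tr\Lambda$ subject to
\[
\begin{bmatrix}H&RF-HR\\(RF-HR)^T&\Lambda\end{bmatrix}\succeq0 .
\]
Thus $\psi$ is jointly convex and lower semicontinuous, and \eqref{eq:sdp} is a semidefinite program of size polynomial in $n$ and $r$. Its minimum is attained because the feasible set is compact and $\mathcal J(0,0)$ is finite. As with an SVD, we treat the solution as exact. Inexact solutions are discussed at the end of Section~\ref{app:filter}.

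\begin{algorithm2e}[ht]
\caption{Optimal Block CUR ($c_0$ is a large absolute constant)}\label{alg:main}
\KwIn{access to $A$, target rank $k$, error parameter $\eps$, bounds $\mu_0$ and $\tau_0$}
\KwOut{$C$, $U$, $R$}
1. \emph{Rows.} Draw $r=\lceil c_0\mu_0k(\ln2k+1/\eps)\rceil$ rows uniformly with replacement, and scale them by $\sqrt{m/r}$ to form $R=S_R^TA$.\\
2. \emph{Filter.} Compute a minimizer $(F,H)$ of \eqref{eq:sdp}.\\
3. \emph{Column blocks.} Run Algorithm~\ref{alg:reg} on $F$ with accuracy $\eps/c_0$ to get $L$. Let $E_{\mathcal B}$ concatenate the matrices $E_i$ of the distinct blocks drawn, and set $C=AE_{\mathcal B}$.\\
4. \emph{Core.} Set $U=E_{\mathcal B}^TLF^{1/2}R^\dagger$.
\end{algorithm2e}

Algorithm~\ref{alg:reg} selects the blocks without reading $A$. In each round it fits the directions on which the current sample is well conditioned and passes the others to the next round. A final sample estimates the contribution of the residual.

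\begin{algorithm2e}[ht]
\caption{Block regression}\label{alg:reg}
\KwIn{filter $F$, parameters $k$ and $\tau_0$, accuracy $\eps$}
\KwOut{$L\in\R^{n\times n}$ (if $F=0$, return $L=0$)}
1. Let $\Pi_0$ be the spectral projector of $F$ for eigenvalues $\ge1/2$, and let $L_0=0$.\\
2. For $j=0,1,\dots$, while $\Pi_j\ne0$:\\
\quad(a) Draw a $\Pi_j$-sample $S_j$ of size $g_j$, where $g_0=\lceil16\tau_0(2+\ln(k/\tau_0))\rceil$ and $g_j=2^{j+4}\rank(\Pi_j)$ for $j\ge1$.\\
\quad(b) Let $\Pi_j'$ be the spectral projector of $K_j=\Pi_jS_jS_j^T\Pi_j$ for eigenvalues $\ge1/2$.\\
\quad(c) Set $\Pi_{j+1}=\Pi_j-\Pi_j'$ and $L_{j+1}=L_j+(I-L_j)S_jS_j^T\Pi_j'K_j^\dagger$.\\
3. Let $L_*$ be the last $L_j$. Draw an $F$-sample $S$ of size $\lceil8\tau_0/\eps\rceil$ and return $L=\big(L_*+(I-L_*)SS^T\big)F^{1/2}$.
\end{algorithm2e}

\subsection{Theoretical results and discussion}

Our main result is the following guarantee.

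\begin{theorem}\label{thm:main}
Let $A\in\R^{m\times n}$ satisfy $\mu\le\mu_0$ and $\tau_A\le\tau_0\le k$, and let $\eps\in(0,1)$. With probability at least $0.9$, Algorithm~\ref{alg:main} uses
\[
r=O\Big(\mu_0k\Big(\ln2k+\frac1\eps\Big)\Big)\ \text{ rows}
\qquad\text{and}\qquad
g=O\Big(\tau_0\Big(\ln\frac{2k}{\tau_0}+\frac1\eps\Big)\Big)\ \text{ column blocks},
\]
and its output satisfies
\[
\|A-CUR\|_F\le(1+\eps)\|A-A_k\|_F .
\]
It reads no entry of $A$ outside $R$ and $C$. In particular, if $\alpha_A\ge\alpha\ge1$, then $\tau_0=k/\alpha$ gives $g=O\big(\frac k\alpha(\ln2\alpha+\frac1\eps)\big)$.
\end{theorem}

A run that exceeds the bound on $g$ can be stopped before any block is read. Keeping the best of $\lceil\ln(1/\delta)\rceil$ independent runs raises the success probability to $1-\delta$. This is the boosting step used for Theorem~\ref{thm:old} in~\cite{ojxe}. In both cases it requires evaluating the error of each run.

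Neither bound in Theorem~\ref{thm:main} can be improved. Indeed, for every $U$ the error $\|A-CUR\|_F$ is at least $\|A-CC^\dagger A\|_F$ and at least $\|A-AR^\dagger R\|_F$, and these two quantities obey the following lower bounds.

\begin{theorem}\label{thm:lower}
Let $1\le\alpha\le k/4$, $\mu_0\ge1$ and $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] There is a matrix with equal-sized blocks, $\mu=1$ and $\alpha_A\ge\alpha$ for which every choice of $g$ blocks with $\|A-CC^\dagger A\|_F\le(1+\eps)\|A-A_k\|_F$ has $g=\Omega\big(\frac k\alpha(\ln2\alpha+\frac1\eps)\big)$.
\item[(b)] There is a matrix with equal-sized blocks, $\mu\le\mu_0$ and $\alpha_A\ge\alpha$ for which $r$ uniformly sampled rows satisfy $\|A-AR^\dagger R\|_F\le(1+\eps)\|A-A_k\|_F$ with probability at least $1/2$ only if $r=\Omega\big(\mu_0k(\ln2k+\frac1\eps)\big)$.
\end{enumerate}
\end{theorem}

\textbf{Block stable rank.} The parameter $\alpha_R$ in Theorem~\ref{thm:old} is random and is determined by the worst block. The parameter $\tau_A$ depends only on $A_k$ and the partition, and each block contributes at most $1$ to it. A few poor blocks therefore do little harm. When $\alpha_A$ is proportional to $k$, only $O(\ln2k+1/\eps)$ blocks are needed.

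\textbf{Incoherence.} The bound on $\mu$ is needed only because the rows are sampled without looking at $A$. With full access it can be removed.

\begin{corollary}\label{cor:svd}
Given any $A$ with its SVD, and $\eps\in(0,1)$, a randomized algorithm achieves \eqref{eq:goal} with probability at least $0.9$ using $r=O(k/\eps)$ rows, $g=O\big(\tau_A(\ln\frac{2k}{\tau_A}+\frac1\eps)\big)$ column blocks, and $\rank(U)\le k$.
\end{corollary}

\begin{table}[t]
\centering
\caption{Orders of $r$ and $g$ that give \eqref{eq:goal} with constant probability when $\alpha_A\ge\alpha$. The second and third lines combine uniform row sampling with the cited regression methods.}
\label{tab:compare}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Method & Entries read & $r$ & $g$\\ \hline
Oswal et al.~\cite{ojxe} & $R$, $C$ & $\mu k^2/\eps^2$ & $\mu^2k^4/(\alpha_R\eps^6)$\\
Uniform rows and~\cite{cp} & $R$, $C$ & $\mu k(\ln2k+1/\eps)$ & $r/\eps$\\
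Uniform rows and~\cite{acd} & $R$, $C$ & $\mu k(\ln2k+1/\eps)$ & $(r/\alpha_R)(\ln r+1/\eps)$\\
\textbf{Theorem~\ref{thm:main}} & $R$, $C$ & $\mu k(\ln2k+1/\eps)$ & $(k/\alpha)(\ln2\alpha+1/\eps)$\\ \hline
Boutsidis and Woodruff~\cite{bw} & all & $k/\eps$ & $k/\eps$\\
\textbf{Corollary~\ref{cor:svd}} & all & $k/\eps$ & $(k/\alpha)(\ln2\alpha+1/\eps)$\\ \hline
\end{tabular}
\end{table}

\textbf{Sample complexity: comparison with earlier results.} Since $\tau_0\ln(2k/\tau_0)\le k$, Theorem~\ref{thm:main} never needs more than $O(k/\eps)$ blocks. Since $\alpha_R\le r$, the bound in Theorem~\ref{thm:old} is always of order at least $\mu_0k^2/\eps^4$. For blocks of one column, we match the column count of~\cite{bw} while reading only the sample. For larger blocks, we improve that count by a factor of order $\alpha/(1+\eps\ln2\alpha)$. The price is a semidefinite program in place of an SVD of $R$. Our constants are large and have not been optimized. As in~\cite{ojxe}, the core in Theorem~\ref{thm:main} may have rank greater than $k$.

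\subsection{Proof sketch of main result}

The proof uses three lemmas. Complete proofs of all statements are in the Appendix.

\textbf{Block multiplication lemma.} The first lemma is the variance computation of~\cite{dkm} and~\cite[Lemma 1]{ojxe}, with probabilities given by spectral norms.

\begin{lemma}\label{lem:mult}
If $S$ is an $F$-sample of size $g$, then every matrix $Y$ with $n$ columns satisfies
\[
\E\|Y(SS^T-I)F^{1/2}\|_F^2\le\frac{\tau(F)}g\|Y\|_F^2 .
\]
\end{lemma}

\textbf{Block regression lemma.} The second lemma shows that a filter of small block cost can be applied to $A$ from few blocks. For a projector and blocks of one column, it recovers the $O(k/\eps)$ bound of Chen and Price~\cite{cp}.

\begin{lemma}\label{lem:reg}
Let $F$ be a filter with $\tr F\le k$ and $\tau(F)\le\tau_0$, where $1\le\tau_0\le k$, and let $\eps\in(0,1)$. Algorithm~\ref{alg:reg} draws $O\big(\tau_0(\ln\frac{2k}{\tau_0}+\frac1\eps)\big)$ blocks in expectation. The nonzero rows of $L$ are indexed by these blocks, and every matrix $A$ with $n$ columns satisfies
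\[
\E\|AL-AF^{1/2}\|_F^2\le\eps\|A(I-F)\|_F^2 .
\]
\end{lemma}

The first round leaves at most $\tau_0$ directions unfitted in expectation. We can afford to treat these as if blocks were single columns, which is why $\ln(2k/\tau_0)$ appears instead of $\ln k$.

\textbf{Filter lemma.} The main difficulty is to learn a filter of small block cost from $R$. The projector $P$ is feasible in \eqref{eq:sdp}, but without a spectral gap we cannot expect to identify it. Fitting $F$ directly to $R$ is also unsafe. The residual may be concentrated on a small fraction of the rows, and a few such rows in the sample can outweigh the leading directions of $A$.

The matrix $H$ guards against this. Let $H_*$ project onto the column space of $RP$. By incoherence $H_*$ has a small diagonal, and $RP\approx H_*R$. The penalty $\psi$ asks $F$ to have a similar partner on the left, and this limits what $F$ can gain by fitting individual rows.

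Two other ingredients of \eqref{eq:sdp} are familiar. The constraints $0\preceq F\preceq I$ and $\tr F\le k$ are the Fantope relaxation used in PCA (see, e.g.,~\cite{vclr}). Mixing a linear and a quadratic loss to obtain a rate of order $1/r$ is the idea of $Q$-aggregation~\cite{drz}.

\begin{lemma}\label{lem:filter}
Let $\mu\le\mu_0$ and $\tau_A\le\tau_0$, and let $r\ge c_1\mu_0k\ln2k$ for a suitable absolute constant $c_1$. Put $\beta=\mu_0kT/r$. With probability at least $0.97$, for every minimizer $(F,H)$ of \eqref{eq:sdp} there is a number $\Gamma\ge0$ such that
\begin{gather}
\|A(I-F)\|_F^2\le T-\Gamma/5+O(\beta),\label{eq:f1}\\
\|A_k(I-F)\|_F^2+\|A_\perp F^{1/2}\|_F^2\le\Gamma,\label{eq:f2}\\
\|A_kQ_R\|_F^2=O(\beta),\qquad\|A_\perp Q_RF^{1/2}\|_F^2\le\Gamma/400+O(\beta).\label{eq:f3}
\end{gather}
\end{lemma}

The number $\Gamma$ measures how far $F$ is from $P$, and it need not be small. However, \eqref{eq:f1} shows that if $\Gamma$ is large, then $AF$ beats $A_k$ by a proportional margin. We spend half of this margin on projecting $AF$ onto the row space of $R$, and half on the estimation error of Lemma~\ref{lem:reg}. This gives Theorem~\ref{thm:main}.

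\textbf{Remark.} A large $\alpha_R$ can also be exploited when it occurs. Let $\tau_R=\tau(P_R)\le r/\alpha_R$. By \eqref{eq:f3}, $\|AQ_R\|_F^2\le T+O(\beta)$. Apply Lemma~\ref{lem:reg} to $F=P_R$, with $r$ in place of $k$. Since $\|A-AL\|_F^2=\|AQ_R\|_F^2+\|AL-AP_R\|_F^2$, we obtain \eqref{eq:goal} from $O\big(\tau_R(\ln\frac{2r}{\tau_R}+\frac1\eps)\big)$ blocks. The cheaper of the two filters can be chosen after seeing $R$.

\section{Conclusion}

We determined, up to constant factors, how many uniformly sampled rows and how many column blocks a relative-error Block CUR decomposition needs for given coherence and block stable rank. In the worst case, an algorithm that sees only the sampled rows needs no more blocks, up to a constant factor, than one that sees the whole matrix. Two natural questions are whether the semidefinite program can be replaced by a computation as cheap as an SVD of $R$, and what it costs to require $\rank(U)\le k$ when only the sample is read.

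\appendix
\section{Supplementary material}

We first derive Theorem~\ref{thm:main} from Lemmas~\ref{lem:reg} and~\ref{lem:filter}. We then prove the lemmas, the corollary and the lower bounds.

\subsection{Proof of Theorem~\ref{thm:main}}

Take $c_0\ge\max\{c_1,1\}$, so that Lemma~\ref{lem:filter} applies and $\beta\le\eps T/c_0\le T$. The hidden constants in the error bounds below do not depend on $c_0$. Condition on a sample $R$ for which \eqref{eq:f1}--\eqref{eq:f3} hold, and let $\Delta=AL-AF^{1/2}$. By Lemma~\ref{lem:reg}, $E_{\mathcal B}E_{\mathcal B}^TL=L$. Hence
\[
CUR=ALF^{1/2}P_R=AFP_R+\Delta F^{1/2}P_R .
\]

We first bound the error of $AFP_R$. Every matrix $B$ with $n$ columns satisfies
\[
\|B-BFP_R\|_F^2=\|B(I-F)\|_F^2+\big(\|BQ_R\|_F^2-\|BQ_R-BFQ_R\|_F^2\big).
\]
For $B=A_k$, the term in parentheses is at most $O(\beta)$ by \eqref{eq:f3}. For $B=A_\perp$, by \eqref{eq:f2} and \eqref{eq:f3} it is at most
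\[
2\ip{A_\perp Q_RF^{1/2}}{A_\perp F^{1/2}}
\le20\|A_\perp Q_RF^{1/2}\|_F^2+\tfrac1{20}\|A_\perp F^{1/2}\|_F^2
\le\Gamma/10+O(\beta).
\]
The column spaces of $A_k$ and $A_\perp$ are orthogonal, so the two squared errors add. With \eqref{eq:f1}, we get
\begin{equation}\label{eq:half}
\|A-AFP_R\|_F^2\le T-\Gamma/10+O(\beta).
\end{equation}

Next we account for $\Delta$. The triangle inequality, \eqref{eq:f2} and \eqref{eq:f3} give
\begin{align*}
\|A(I-F)P_RF^{1/2}\|_F
&\le\|A_k(I-F)\|_F+\|A_\perp F^{1/2}\|_F+\|A_\perp Q_RF^{1/2}\|_F+\|A_\perp F\|_F\\
&\le4\sqrt\Gamma+O(\sqrt\beta).
\end{align*}
Using \eqref{eq:half} and $8\sqrt\Gamma\|\Delta\|_F\le\Gamma/10+160\|\Delta\|_F^2$, we obtain
\begin{align*}
\|A-CUR\|_F^2
&=\|A-AFP_R\|_F^2-2\ip{A(I-F)P_RF^{1/2}}{\Delta}+\|\Delta F^{1/2}P_R\|_F^2\\
&\le T+O(\beta+\|\Delta\|_F^2).
\end{align*}

By Lemma~\ref{lem:reg} and \eqref{eq:f1}, $\E\|\Delta\|_F^2=O(\eps T/c_0)$. By Markov's inequality, with probability at least $0.96$ both $\|\Delta\|_F^2$ and the number of blocks are at most $50$ times their expectations. In that case $\|A-CUR\|_F^2\le(1+O(\eps/c_0))T$, which is at most $(1+\eps)T$ for a large enough $c_0$. The total failure probability is at most $0.07$. \qed

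\subsection{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Let $\eta=\gamma/8$, and let $\sigma>0$ be the $k$-th singular value of $A$. Define
\[
M_1=A_k^TA_k,\qquad M_2=A_\perp^TA_\perp,\qquad X=RP,\qquad Y=RQ,\qquad H_*=XX^\dagger .
\]
Then $R=X+Y$, $\sigma^2P\preceq M_1$ and $M_2\preceq\sigma^2Q$. Put $\omega=200\kappa T/\eta=O(\beta)$.

\subsubsection{Reweighting the sampled residual}

The matrix $Y^TY$ need not be close to its mean $M_2$. We show that it is nearly dominated by $M_2$ once its rows are reweighted. The weights are used only in the analysis. The argument is a randomized form of the upper barrier method of~\cite{bss}, and related forms appear in~\cite{sv,cmp,dc}.

\begin{lemma}\label{lem:weights}
Let $y_1,\dots,y_r$ be independent random vectors with $\E y_jy_j^T=M/r$, and let $\nu>0$. There are random weights $w_j\in(0,1]$ such that
\[
\sum_jw_jy_jy_j^T\preceq M+\nu I\quad\text{always},\qquad\text{and}\qquad\E\sum_j(w_j^{-1}-1)\le\frac{\tr M}\nu .
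\]
\end{lemma}

\begin{proof}
Starting from $\Phi_0=I/\nu$, define
\[
\Psi_j=(\Phi_{j-1}^{-1}+M/r)^{-1},\qquad
w_j=\frac1{1+y_j^T\Psi_jy_j},\qquad
\Phi_j=\Psi_j+\Psi_jy_jy_j^T\Psi_j .
\]
These matrices are positive definite. The Sherman--Morrison formula gives $\Phi_j^{-1}=\Psi_j^{-1}-w_jy_jy_j^T$. Thus $\nu I+M-\sum_jw_jy_jy_j^T=\Phi_r^{-1}\succ0$, which is the first claim.

Given $y_1,\dots,y_{j-1}$, the mean of $\Phi_j$ is $\Psi_j+\Psi_j(M/r)\Psi_j$. Multiplying this on both sides by $\Phi_{j-1}^{-1/2}$ gives a matrix with eigenvalues $(1+2x)/(1+x)^2\le1$, where $x$ ranges over the eigenvalues of $\Phi_{j-1}^{1/2}(M/r)\Phi_{j-1}^{1/2}$. Hence $\E\Phi_j\preceq\E\Phi_{j-1}$, and so $\E\Psi_j\preceq\E\Phi_{j-1}\preceq I/\nu$. Since $y_j$ is independent of $\Psi_j$, we have $\E(w_j^{-1}-1)=\tr(M\,\E\Psi_j)/r\le\tr M/(r\nu)$.
\end{proof}

\subsubsection{Properties of the row sample}

Apply Lemma~\ref{lem:weights} to the rows of $Y$, with $M=M_2$ and $\nu=\eta\sigma^2$. Let $W=\mathrm{diag}(w_1,\dots,w_r)$, and put
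\[
N=(I-W)Y,\qquad B_0=Y^TWY,\qquad B_1=Y^TN .
\]
Then $B_0,B_1\succeq0$ and $B_0+B_1=Y^TY$. Since $B_0=QB_0Q$, the lemma gives
\begin{equation}\label{eq:B0}
B_0\preceq M_2+\eta\sigma^2Q\preceq(1+\eta)\sigma^2Q .
\end{equation}
We claim that, with probability at least $0.97$, all of the following hold:
\begin{enumerate}
\item[(i)] $(1-\eta)M_1\preceq X^TX\preceq2M_1$, and the diagonal entries of $H_*$ are at most $\kappa$;
\item[(ii)] $\|H_*Y\|_F^2\le\omega$;
\item[(iii)] $\|H^{1/2}N\|_F^2\le\omega$ for every $H\succeq0$ whose diagonal entries are at most $\kappa$.
\end{enumerate}

For (i), we use the matrix Chernoff bound~\cite[Theorem 1.1]{tropp}. It implies that if independent positive semidefinite $k\times k$ matrices have norm at most $\rho$ and their sum has mean $I$, then the sum has all its eigenvalues in $[1-\eta,1+\eta]$ except with probability $2k\exp(-\eta^2/(3\rho))$. Let $\widetilde U=S_R^TU_{A,k}$. Its rows have squared norm at most $\mu_0k/r=\kappa/2$, and $\E\widetilde U^T\widetilde U=I$. For large enough $c_1$, we therefore have $\|\widetilde U^T\widetilde U-I\|_2\le\eta$ with probability at least $0.99$. On this event (i) holds, because $X=\widetilde U\Sigma_{A,k}V_{A,k}^T$ and $H_*=\widetilde U(\widetilde U^T\widetilde U)^{-1}\widetilde U^T$.

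On the same event, $\|H_*Y\|_F^2\le2\|\widetilde U^TY\|_F^2$. The matrix $\widetilde U^TY$ is a sum of $r$ independent terms, each of mean $U_{A,k}^TA_\perp/r=0$. Thus $\E\|\widetilde U^TY\|_F^2\le\frac\kappa2\E\|Y\|_F^2=\kappa T/2$. Markov's inequality gives (ii) with an additional failure probability of at most $0.01$.

Finally, \eqref{eq:B0} gives $\|W^{1/2}Y\|_2^2\le2\sigma^2$. Hence
\[
NN^T\preceq2\sigma^2(I-W)^2W^{-1}\preceq2\sigma^2(W^{-1}-I).
\]
For every $H$ as in (iii), it follows that $\tr(HNN^T)\le2\kappa\sigma^2\sum_j(w_j^{-1}-1)$. The right side does not depend on $H$ and has mean at most $2\kappa T/\eta=\omega/100$. So (iii) fails with probability at most $0.01$.

\subsubsection{Analysis of the minimizer}

Assume (i)--(iii). The rest of the proof is deterministic. Let $(F,H)$ be a minimizer, write $\psi=\psi(F,H)$, and choose $Z$ with
\begin{equation}\label{eq:link}
XF+YF=HR+H^{1/2}Z,\qquad\|Z\|_F^2=\psi .
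\end{equation}
Let $\Theta=F-F^2$, so that $0\preceq\Theta\preceq F$ and $\Theta\preceq I-F$. Define the nonnegative numbers
\begin{gather*}
\ell=\tr(M_1(I-F)),\qquad y=\tr(B_0F),\qquad b=\tr(B_1F),\\
v=\tr((M_1+B_0)\Theta),\qquad q=\ell+y+\psi+\omega .
\end{gather*}
Thus $\ell$ is what $F$ loses on $A_k$, and $y+b$ is what it gains on the sampled residual. Note that $v\le\ell+y\le q$. From (i) and from $\tr F\le k=\tr P$, we have
\begin{equation}\label{eq:basic}
\|X(I-F)\|_F^2\le2\ell,\qquad\sigma^2\tr(QF)\le\sigma^2\tr(P(I-F))\le\ell .
\end{equation}

\medskip\noindent\textbf{Step 1: the gain $b$ is small.}
Let $Y'$ be either $Y$ or $N$. Since $X=XP$ and $Y'=Y'Q$, we have $\ip{X}{Y'}=\ip{HX}{Y'}=0$. Also $X=H_*X$, and $\|H_*Y'\|_F^2\le\omega$ by (i)--(iii). Therefore
\begin{equation}\label{eq:cross}
|\ip{XF}{Y'}|=|\ip{X(I-F)}{H_*Y'}|\le\sqrt{2\ell\omega}.
\end{equation}
Let $u=\|H^{1/2}Y\|_F$. The inner product of \eqref{eq:link} with $Y$ gives
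\[
\ip{XF}{Y}+y+b=u^2+\ip{Z}{H^{1/2}Y}\ge\tfrac12u^2-\tfrac12\psi .
\]
By \eqref{eq:cross}, $u^2\le\psi+2y+2b+2\sqrt{2\ell\omega}\le2q+2b$. Now take the inner product of \eqref{eq:link} with $N$, and use (iii) and \eqref{eq:cross}:
\begin{align*}
b&=\ip{H^{1/2}Y+Z}{H^{1/2}N}-\ip{XF}{N}\\
&\le\big(\sqrt{2q}+\sqrt{2b}+\sqrt q+\sqrt{2q}\big)\sqrt\omega
\le4\sqrt{q\omega}+\tfrac12b+\omega .
\end{align*}
Since $\omega\le q$, we conclude that
\begin{equation}\label{eq:b}
b\le10\sqrt{q\omega}.
\end{equation}

\medskip\noindent\textbf{Step 2: comparison with $P$.}
The pair $(P,H_*)$ is feasible, and $RP-H_*R=-H_*Y$. By (ii), $\mathcal J(P,H_*)\le\tr(RQR^T)+\omega$. For $\theta\in(0,1)$, let $(F_\theta,H_\theta)=(1-\theta)(F,H)+\theta(P,H_*)$. Expanding the quadratic term and using the convexity of $\psi$, we get
\begin{equation}\label{eq:segment}
\mathcal J(F_\theta,H_\theta)\le(1-\theta)\mathcal J(F,H)+\theta\mathcal J(P,H_*)-\gamma\theta(1-\theta)\|R(F-P)\|_F^2 .
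\end{equation}
The left side is at least $\mathcal J(F,H)$. Rearranging, dividing by $\theta$ and letting $\theta\to0$ gives $\mathcal J(F,H)+\gamma\|R(F-P)\|_F^2\le\mathcal J(P,H_*)$. We have the identities
\[
(I-F)^2=I-F-\Theta,\qquad(F-P)^2=P(I-F)P+QFQ-\Theta .
\]
Substituting them, we obtain
\begin{equation}\label{eq:opt}
\psi+\tr(RDR^T)\le\omega,\qquad\text{where}\quad D=P-F-2\gamma\Theta+\gamma\big(P(I-F)P+QFQ\big).
\end{equation}

Write $\tr(RDR^T)=\tr(XDX^T)+\tr(YDY^T)+2\ip{XD}{Y}$. The three terms depend, respectively, on
\begin{align*}
PDP&=P\big[(1+\gamma)(I-F)-2\gamma\Theta\big]P,\\
QDQ&=-Q\big[(1-\gamma)F+2\gamma\Theta\big]Q,\\
PDQ&=P(I-F)(I-2\gamma F)Q .
\end{align*}
The first bracket lies between $0$ and $2(I-F)$, the second is at most $(1+\gamma)F$, and $\|I-2\gamma F\|_2\le1$. By (i), (ii) and \eqref{eq:basic},
\begin{align*}
\tr(XDX^T)&\ge(1+\gamma)\ell-2\gamma\tr(M_1\Theta)-2\eta\ell,\\
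\tr(YDY^T)&\ge-(1-\gamma)y-2\gamma\tr(B_0\Theta)-(1+\gamma)b,\\
|\ip{XD}{Y}|&=|\ip{X(I-F)(I-2\gamma F)}{H_*Y}|\le\sqrt{2\ell\omega}.
\end{align*}
Insert these bounds in \eqref{eq:opt}, add $\gamma\omega$ to both sides, and use $\psi\ge\gamma\psi$. This gives
\[
\ell-y+\gamma q\le2\gamma v+2\eta\ell+(1+\gamma)(\omega+b)+2\sqrt{2\ell\omega}.
\]
By \eqref{eq:b}, the last two terms sum to at most $16\sqrt{q\omega}\le\eta q+64\omega/\eta$. Put $z=(1+\eta)\ell-y$. Since $\ell\le q$ and $4\eta=\gamma/2$, we arrive at
\begin{equation}\label{eq:key}
z+\tfrac\gamma2q\le2\gamma v+O(\omega).
\end{equation}

By \eqref{eq:B0}, the matrix $M_3=(1+\eta)\sigma^2Q-B_0$ is positive semidefinite. By \eqref{eq:basic},
\begin{equation}\label{eq:z}
0\le\tr(M_3F)\le z .
\end{equation}
Using $z\ge0$ and $v\le q$ in \eqref{eq:key}, we get
\begin{equation}\label{eq:two}
v\ge q/4-O(\omega),\qquad z\le2\gamma q+O(\omega).
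\end{equation}

\medskip\noindent\textbf{Step 3: the error on the whole matrix.}
By \eqref{eq:B0}, the matrix $M_4=M_2+\eta\sigma^2Q-B_0$ is positive semidefinite. Let $t=\tr(M_4F)\ge0$, and set $\Gamma=q+t$. Then $\|A_k(I-F)\|_F^2\le\ell$ and $\|A_\perp F^{1/2}\|_F^2=\tr(M_2F)\le y+t$. This proves \eqref{eq:f2}.

From $M_2=B_0+M_4-\eta\sigma^2Q$, $0\preceq\Theta\preceq F$ and \eqref{eq:basic}, we have
\[
\tr(M_2(F+\Theta))\ge y+\tr(B_0\Theta)+t-2\eta\ell .
\]
Together with \eqref{eq:two}, this gives
\begin{align*}
\|A(I-F)\|_F^2&=\ell-\tr(M_1\Theta)+T-\tr(M_2(F+\Theta))\\
&\le T+z+\eta\ell-v-t\\
&\le T-\big(\tfrac14-2\gamma-\eta\big)q-t+O(\omega).
\end{align*}
Since $\frac14-2\gamma-\eta>\frac15$, this proves \eqref{eq:f1}.

\medskip\noindent\textbf{Step 4: the null space of $R$.}
Since $RQ_R=0$, we have $YQ_R=-XQ_R$, and so $YQ_R=H_*YQ_R$. By (ii), $\|XQ_R\|_F^2=\|YQ_R\|_F^2\le\omega$. Then (i) gives
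\[
\sigma^2\|PQ_R\|_F^2\le\|A_kQ_R\|_F^2\le2\omega,
\]
which proves the first part of \eqref{eq:f3}.

Let $\lambda=(1+\eta)\sigma^2$. Both $B_0$ and $M_3$ lie between $0$ and $\lambda I$. Using $B_0\preceq Y^TY$ and \eqref{eq:z}, we get
\[
\|Q_RB_0\|_F^2\le\lambda\tr(Q_RB_0)\le\lambda\omega,
\qquad
\|M_3F^{1/2}\|_F^2\le\lambda\tr(M_3F)\le\lambda z .
\]
Now insert $I=P+(B_0+M_3)/\lambda$ between $Q_R$ and $F^{1/2}$. Since $\|A_\perp\|_2\le\sigma\le\sqrt\lambda$,
\[
\|A_\perp Q_RF^{1/2}\|_F\le\sigma\|Q_RF^{1/2}\|_F\le\sqrt{2\omega}+\sqrt\omega+\sqrt z .
\]
By \eqref{eq:two}, the square of the right side is at most $2z+12\omega\le4\gamma\Gamma+O(\omega)$. Since $4\gamma<1/400$, the second part of \eqref{eq:f3} follows. This proves Lemma~\ref{lem:filter}. \qed

\medskip\noindent\textbf{Remark (inexact solutions).} Suppose that $(F,H)$ is feasible and within $\xi$ of the minimum. Step 1 is unchanged. Taking $\theta=\eta$ in \eqref{eq:segment} adds $\xi/\eta+\gamma\eta\|R(F-P)\|_F^2$ to the right side of \eqref{eq:opt}. Since $R(F-P)=YF-X(I-F)$, we have $\|R(F-P)\|_F^2\le2(y+b)+4\ell\le24q$. So \eqref{eq:two} holds with $\frac14-12\eta$ in place of $\frac14$ and $O(\omega+\xi)$ in place of $O(\omega)$. Steps 3 and 4 go through, and the final bound on $\|A-CUR\|_F^2$ increases by $O(\xi)$.

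\subsection{Proof of Lemma~\ref{lem:reg}}

The case $F=0$ is trivial. Each update of $L_j$, and the formula for $L$, has the form $L_jB+S'B'$, where $S'$ is the new sample and $B,B'$ are some matrices. By induction, the nonzero rows of $L$ are indexed by sampled blocks.

Let $d_j=\rank(\Pi_j)$. Since $\Pi_0\preceq2F$, we have $d_0\le2k$ and $\tau(\Pi_0)\le2\tau_0$. Also $\tau(\Pi_j)\le d_j$. The sample sizes therefore satisfy
\begin{equation}\label{eq:ratio}
4\tau(\Pi_j)/g_j\le2^{-j-2}\qquad\text{in every round }j\ge0 .
\end{equation}
After the loop ends, we regard $\Pi_j$ and $L_j$ as constant in $j$.

\medskip\noindent\textbf{Number of blocks.}
For the first round we use the trace exponential method of Ahlswede and Winter~\cite{aw}. Work on the range of $\Pi_0$, and let $a=g_0/(2\tau_0)$. The matrix $aK_0$ is a sum of $g_0$ independent copies of $\Xi=\Pi_0E_iE_i^T\Pi_0/(2\tau_0p_i)$, where $i$ has distribution $p$. We have $0\preceq\Xi\preceq I$ and $\E\Xi=I/(2\tau_0)$. Since $e^{-x}\le1-(1-1/e)x$ on $[0,1]$,
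\[
\E e^{-\Xi}\preceq\exp\Big(-\frac{1-1/e}{2\tau_0}\Big)I .
\]
Apply the Golden--Thompson inequality, $\tr e^{B+B'}\le\tr(e^Be^{B'})$ for symmetric $B$ and $B'$, to one summand at a time. This gives $\E\tr e^{-aK_0}\le d_0e^{-(1-1/e)a}$. Each of the $d_1$ eigenvalues of $K_0$ below $1/2$ contributes at least $e^{-a/2}$ to the trace. Since $\frac12-\frac1e>\frac18$, we get $\E d_1\le2ke^{-a/8}\le\tau_0$.

For $j\ge1$, we have $d_{j+1}\le4\|K_j-\Pi_j\|_F^2$. By Lemma~\ref{lem:mult} with $Y=F=\Pi_j$, and by \eqref{eq:ratio}, the conditional mean of $d_{j+1}$ is at most $d_j/8$. Thus $\E d_j\le8^{1-j}\tau_0$, and the loop ends almost surely. Moreover,
\[
\E\sum_{j\ge1}g_j\le\sum_{j\ge1}2^{j+4}8^{1-j}\tau_0<43\tau_0 .
\]
Adding $g_0$ and the size of the final sample gives the stated count.

\medskip\noindent\textbf{Error.}
Let $\widetilde A_j=A(I-L_j)$ and $Y_j=\widetilde A_j(I-\Pi_j)$. Then
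\[
\widetilde A_{j+1}=\widetilde A_j\big(I-S_jS_j^T\Pi_j'K_j^\dagger\big),
\qquad
\Pi_jS_jS_j^T\Pi_j'K_j^\dagger=K_j\Pi_j'K_j^\dagger=\Pi_j' .
\]
Substituting $\widetilde A_j=\widetilde A_j\Pi_j+Y_j$ gives $\widetilde A_{j+1}=\widetilde A_j\Pi_{j+1}+Y_j-Y_jS_jS_j^T\Pi_j'K_j^\dagger$. Since $\Pi_j'$ commutes with $K_j^\dagger$, the rows of the last term lie in the range of $\Pi_j'$. This range is orthogonal to the range of $\Pi_{j+1}$ and to the rows of $Y_j$. Hence $Y_{j+1}=Y_j-Y_jS_jS_j^T\Pi_j'K_j^\dagger$. Using $\|\Pi_j'K_j^\dagger\|_2\le2$ and $Y_j\Pi_j=0$, we get
\[
\|Y_j\|_F^2\le\|Y_{j+1}\|_F^2\le\|Y_j\|_F^2+4\|Y_j(S_jS_j^T-I)\Pi_j\|_F^2 .
\]
Lemma~\ref{lem:mult} and \eqref{eq:ratio} now give $\E\|Y_{j+1}\|_F^2\le(1+2^{-j-2})\E\|Y_j\|_F^2$. The product of these factors is at most $e^{1/2}<2$.

When the loop ends, $Y_j=A(I-L_*)$. By monotone convergence and $I-\Pi_0\preceq4(I-F)^2$,
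\[
\E\|A(I-L_*)\|_F^2\le2\|A(I-\Pi_0)\|_F^2\le8\|A(I-F)\|_F^2 .
\]
Finally, $AL-AF^{1/2}=A(I-L_*)(SS^T-I)F^{1/2}$. By Lemma~\ref{lem:mult}, the mean of its squared norm given $L_*$ is at most $\frac\eps8\|A(I-L_*)\|_F^2$. Taking expectations proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:mult}}

We have $\|E_i^TF^{1/2}\|_2^2=\|E_i^TFE_i\|_2=p_i\tau(F)$. In particular, $E_i^TF^{1/2}=0$ whenever $p_i=0$. Thus $YSS^TF^{1/2}$ is the average of $g$ independent copies of $YE_iE_i^TF^{1/2}/p_i$, each with mean $YF^{1/2}$. Its variance is at most
\[
\frac1g\sum_{i:\,p_i>0}\frac{\|YE_i\|_F^2\,\|E_i^TF^{1/2}\|_2^2}{p_i}\le\frac{\tau(F)}g\|Y\|_F^2 ,
\]
as claimed. \qed

\subsection{Proof of Corollary~\ref{cor:svd}}

Apply Lemma~\ref{lem:reg} with $F=P$, $\tau_0=\tau_A$ and accuracy $\eps/50$, and let $C$ consist of the sampled blocks. Since $L=LP$, the matrix $AL$ has rank at most $k$, and $\|A-AL\|_F^2=T+\|AL-A_k\|_F^2$. Let $P'$ project onto the column space of $AL$, which lies in the column space of $C$. With probability at least $0.98$,
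\[
\|(I-P')A\|_F^2\le\|A-AL\|_F^2\le(1+\eps)T .
\]

Now apply Lemma~\ref{lem:reg} to $A^T$ with blocks of size one, $F=P'$, $\tau_0=k$ and accuracy $\eps/50$. It selects $O(k/\eps)$ rows $R$ of $A$ in expectation and returns a matrix $L'=L'P'$. The matrix $\widehat A=L'^TA$ has rank at most $k$. Its columns lie in the range of $P'$, and its rows lie in the row space of $R$. Hence $\widehat A=CUR$ with $U=C^\dagger\widehat AR^\dagger$, and $\rank(U)\le k$. With probability at least $0.98$,
\[
\|A-\widehat A\|_F^2=\|(I-P')A\|_F^2+\|\widehat A-P'A\|_F^2\le(1+\eps)\|(I-P')A\|_F^2 .
\]
Each of the two sample sizes exceeds $50$ times its mean with probability at most $0.02$. A union bound finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use two matrices. In both, the blocks are padded with zero columns to a common size. This changes neither $\mu$, nor $\alpha_A$, nor any approximation error.

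\medskip\noindent\textbf{The logarithmic term.}
The first matrix is built from the standard integrality gap example for set cover~\cite[Chapter 13]{vaz}. Let $d=\lceil\log_2\alpha\rceil+1$, so that $\alpha\le2^{d-1}$ and $2^d<4\alpha\le k$. Split $[k]$ into $\lfloor k/2^d\rfloor\ge k/(8\alpha)$ groups, each of size at least $2^d$. In each group, give every element $x$ a nonzero label $\phi(x)\in\mathbb F_2^d$, using every label at least once. For each group and each nonzero $w\in\mathbb F_2^d$, form a block whose columns are the vectors $e_x\in\R^k$ with $x$ in the group and $\phi(x)\cdot w=1$.

Each $e_x$ occurs in exactly $2^{d-1}$ blocks, so $AA^T=2^{d-1}I_k$. Thus $\mu=1$ and $T=0$, and we may take $V_{A,k}^T=2^{-(d-1)/2}A$. The stable rank of a block is its number of nonzero columns, which is at least $2^{d-1}\ge\alpha$.

Since $T=0$, the matrix $C$ must have rank $k$. Suppose that fewer than $d$ blocks are chosen from some group. Then some nonzero label is orthogonal to all their vectors $w$, and the corresponding row of $C$ is zero. Therefore
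\begin{equation}\label{eq:lb1}
g\ge\frac k{8\alpha}\log_2(2\alpha).
\end{equation}

\medskip\noindent\textbf{The term in $1/\eps$.}
The second matrix adds a block structure to the construction of~\cite{dv,bdm}. Assume $\eps\le1/8$ and let $n_0=\lceil\eps^{-2}\rceil$. Let $A$ be the direct sum of $k$ copies of $(I_{n_0}+\mathbf 1\mathbf 1^T)^{1/2}$. Each copy has one singular value $\sqrt{n_0+1}$, with singular vector $\mathbf 1/\sqrt{n_0}$, and its other singular values are $1$. So $\mu=1$ and $T=k(n_0-1)$.

Split the copies into groups of sizes between $\lceil\alpha\rceil$ and $2\lceil\alpha\rceil\le4\alpha$. For each group and each $j\in[n_0]$, form a block from the $j$-th columns of the copies in that group. The stable rank of a block is the size of its group, so $\alpha_A\ge\alpha$.

If $c$ columns of one copy are selected, the residual of its other columns has Gram matrix $I+\mathbf 1\mathbf 1^T/(c+1)$ of order $n_0-c$, by the Schur complement formula. Its trace is $n_0-1-c+(n_0+1)/(c+1)$, which is convex in $c$. Let $\bar c$ be the average of $c$ over the $k$ copies. Since $(1+\eps)^2\le1+3\eps$, the error requirement and Jensen's inequality give
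\[
\frac{n_0+1}{\bar c+1}-\bar c\le3\eps(n_0-1).
\]
If $\bar c\le1/\eps$, then $\bar c\le\eps n_0$, and the display yields $\bar c+1\ge1/(4\eps)$. So in every case $\bar c\ge1/(8\eps)$. At least $k/(8\eps)$ nonzero columns are therefore needed, and
\begin{equation}\label{eq:lb2}
g\ge\frac k{32\alpha\eps}.
\end{equation}
Part (a) follows by taking the matrix that gives the larger of \eqref{eq:lb1} and \eqref{eq:lb2}. For $\eps>1/8$, the bound \eqref{eq:lb1} alone suffices.

\medskip\noindent\textbf{Rows.}
The argument parallels the lower bound for unlabeled samples in~\cite{cp}. Append zero rows to either matrix so that its number of rows is multiplied by $\lfloor\mu_0\rfloor$. Then $\mu=\lfloor\mu_0\rfloor$, and $\alpha_A$ is unchanged.

For the first matrix, all $k$ nonzero rows must be drawn. The number that are missed has mean $\theta=k(1-1/m)^r\ge ke^{-2r/m}$. Its variance is at most $\theta$, because the events of missing two given rows are negatively correlated. By Chebyshev's inequality, the success probability is at most $1/\theta$. Hence $\theta\le2$, and $r\ge\frac12\lfloor\mu_0\rfloor k\ln(k/2)$. This is $\Omega(\mu_0k\ln2k)$ since $k\ge4$.

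For the second matrix, each copy is symmetric, so the calculation above shows that at least $k/(8\eps)$ nonzero rows must be drawn. The expected number drawn is $r/\lfloor\mu_0\rfloor$. By Markov's inequality, $r\ge\lfloor\mu_0\rfloor k/(16\eps)$. Taking the matrix with the larger bound, or the first matrix if $\eps>1/8$, proves part (b). \qed

\end{document}
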